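\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\sd}{\mathsf{sd}}
\newcommand{\bo}{\mathsf{bo}}
\newcommand{\rtd}{\mathsf{rtd}}
\newcommand{\td}{\mathsf{td}_{\min}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{The Complexity of the Self-Directed Mistake Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{self-directed} learner predicts the labels of a known pool of instances in an order that it chooses adaptively. Ben-David and Eiron asked how hard it is to compute the optimal number of mistakes in this model, and Manurangsi and Rubinstein later restated the question. We answer it. For a concept class given as a Boolean matrix with $N$ entries, the problem takes time $N^{\Theta(\log N)}$ under the Exponential Time Hypothesis. Whether a fixed number $k\ge2$ of mistakes suffices can be decided in time $O(N^k)$, and this exponent is optimal under the strong form of the hypothesis. We also determine the time needed for approximation within a given ratio, up to a factor $(\log\log N)^2$ in the exponent. In polynomial time, no ratio $o(\log N/\log\log N)$ is achievable unless Clique is fixed-parameter tractable, whereas the halving algorithm achieves $\log N$. These lower bounds also hold for the recursive teaching dimension. Finally, if the learner must fix its order in advance, it is NP-hard to distinguish $3$ mistakes from $\Omega(\log N)$.
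\end{abstract}

\section{Introduction}
\label{sec:intro}

Self-directed learning goes back to Goldman, Rivest and Schapire~\cite{GRS93} and Goldman and Sloan~\cite{GS94}. A learner knows a finite pool of instances and a class of possible labelings. It repeatedly selects an instance, predicts its label, and is told the correct one. The \emph{self-directed mistake bound} of the class is the smallest number of wrong predictions that a learner can guarantee. This quantity has been compared with the other measures of online learning and teaching~\cite{BKM97,BE98,DFSZ14}, and the model has recently attracted new interest~\cite{DKTZ23,DH24}.

A basic question about any such measure is whether it can be computed from an explicit description of the class. For the VC dimension and the Littlestone dimension, there are quasipolynomial-time algorithms and nearly matching conditional lower bounds~\cite{PY96,FL98,MR17}. For the self-directed mistake bound, the question was raised by Ben-David and Eiron~\cite{BE98}. Manurangsi and Rubinstein~\cite{MR17} list it as open, along with the complexity of computing and approximating the \emph{recursive teaching dimension}.

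In this paper, we settle the question of Ben-David and Eiron and obtain almost tight bounds for approximation. We work with a description of self-directed learners as decision trees whose queries return the first true statement in a list. One such query costs one mistake, however long the list is. This lets us represent a set in a Set Cover instance by a large block of instances, which the learner can search at unit cost.

Our main results are as follows. Throughout, the class is given as a Boolean matrix with $N$ entries. All reductions are deterministic.
\begin{itemize}
\item We embed Set Cover \emph{exactly} into self-directed learning. From a set system whose smallest cover has logarithmic size $\tau$, we construct in polynomial time a class whose self-directed mistake bound and recursive teaching dimension both equal $\tau$.

\item We deduce that, under the Exponential Time Hypothesis (ETH), the self-directed mistake bound cannot be computed in time $N^{o(\log N)}$. Under the Strong Exponential Time Hypothesis (SETH), it cannot be compared with a fixed number $k\ge 2$ in time $O(N^{k-\varepsilon})$. Both bounds are attained by a version of the algorithm of Ehrenfeucht and Haussler~\cite{EH89}.

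\item We then turn to approximation. A ratio $\alpha$ can be achieved in time $N^{O(1+(\log N)/\alpha)}$. We show that, under ETH, this exponent is optimal up to a factor $O((\log\log N)^2)$. We also rule out polynomial-time algorithms with ratio $o(\log N/\log\log N)$, unless Clique is fixed-parameter tractable. Thus, among efficient deterministic learners for arbitrary classes, the halving algorithm has almost the best possible ratio, although it makes no use of the freedom to choose the order. Both lower bounds apply to the recursive teaching dimension as well.

\item Finally, we consider \emph{best-order} learners, which choose their order before seeing any label. Here it is NP-hard to distinguish classes with mistake bound at most $3$ from classes with mistake bound $\Omega(\log N)$. This gap is optimal up to a constant factor.
\end{itemize}

\paragraph{Related work.}
Papadimitriou and Yannakakis~\cite{PY96} proved that computing the VC dimension is LOGNP-complete, and Frances and Litman~\cite{FL98} reduced this problem to computing the Littlestone dimension. Hardness of approximation for both dimensions was established in~\cite{MR17}. Manurangsi~\cite{Man23} strengthened it to every ratio $o(\log N)$ under randomized Gap-ETH. These results do not carry over to our problem, since the self-directed mistake bound can be $1$ while both dimensions are large (see Section~\ref{sec:rank}). We stress that our pool is fixed, as in~\cite{GS94,BKM97,BE98}. Devulapalli and Hanneke~\cite{DH24} also study the maximum over all subpools, which is a different quantity.

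The closest earlier result is due to Manurangsi~\cite{Man24}, who showed that computing the recursive teaching dimension \emph{exactly} requires time $N^{\Omega(\log N)}$ under ETH. A small recursive teaching dimension does not imply a small self-directed mistake bound, so that theorem does not answer our question. The use of Set Cover to show hardness of teaching one prescribed concept is classical~\cite{GK95}.

Ben-David, Kushilevitz and Mansour~\cite{BKM97} characterized mistake bounds through the rank of decision trees. Barcel\'o, Kozachinskiy and Steifer~\cite{BKS25} introduced assignment queries and proved that rank equals depth over such queries. Section~\ref{sec:rank} adapts these known results, and the algorithm of~\cite{EH89}, to our setting. Our contribution lies in the lower bounds.

For approximation, we need hard instances of Set Cover with small optimum $k$. The ratios in~\cite{KLM19,Lin19} have the form $(\log N)^{1/\mathrm{poly}(k)}$, which is too weak for our purposes, so we prove the required statement directly. We use it as a tool and claim no priority for it. Testing agreement through short hash values is an idea from that line of work, and embedding a formula into a sparse graph at a logarithmic loss follows Marx~\cite{Marx10}.

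\paragraph{Organization of the paper.}
Section~\ref{sec:rank} contains the definitions and the upper bounds. The embedding of Set Cover and its consequences for exact computation are in Section~\ref{sec:cover}. Section~\ref{sec:approx} deals with approximation, and Section~\ref{sec:best} with best-order learning. We close with open questions in Section~\ref{sec:final}.

\section{Self-Directed Learning and Assignment Queries}
\label{sec:rank}

Let $X$ be a finite non-empty set of \emph{instances}. A \emph{concept} is a function $f\colon X\to\{0,1\}$, and a \emph{class} is a set $H$ of concepts. Algorithms receive $H$ as a Boolean matrix whose columns are indexed by $X$ and whose set of rows is $H$. We write $N$ for the number of entries. Rows and columns may be repeated; this affects none of the measures below. Logarithms are to base $2$.

A learner knows $H$, but not the \emph{target} $f\in H$. In each of $|X|$ rounds, it selects an instance $x$ that it has not selected before, predicts a bit, and receives $f(x)$. A \emph{mistake} is a round in which the prediction differs from $f(x)$.

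\begin{definition}
The \emph{self-directed mistake bound} $\sd(H)$ is the least $k\ge0$ such that some deterministic learner makes at most $k$ mistakes on every target in $H$. The \emph{best-order mistake bound} $\bo(H)$ is defined in the same way, for learners whose sequence of instances does not depend on the labels.
\end{definition}

The \emph{halving algorithm} predicts according to the majority of the concepts that agree with all labels seen so far. Every mistake eliminates at least half of them~\cite{Lit88}. Hence, for non-empty $H$,
\begin{equation}
\label{eq:halving}
\sd(H)\le\bo(H)\le\log|H|\le\log N.
\end{equation}

\paragraph{Assignment queries.}
An \emph{assignment} is a pair $a=(x,b)\in X\times\{0,1\}$. A concept $f$ \emph{satisfies} $a$ if $f(x)=b$, and $H_a$ denotes the set of concepts in $H$ that satisfy $a$. Following~\cite{BKS25}, an \emph{a-query} is specified by a list of all assignments in some order. Its answer on $f$ is the first assignment in the list that $f$ satisfies. When we describe only the beginning of a list, the rest is arbitrary.

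A decision tree over a-queries asks an a-query at each inner node and branches on the answer. It \emph{identifies} $H$ if distinct concepts of $H$ reach distinct leaves. The next statement combines the characterizations in~\cite{BKM97} and~\cite[Proposition~1]{BKS25}. We include a direct proof.

\begin{proposition}
\label{prop:queries}
For every class $H$, the number $\sd(H)$ is the least depth of a decision tree over a-queries that identifies $H$.
\end{proposition}
\begin{proof}
A learner can evaluate an a-query with at most one mistake. It goes through the list, and on reaching $(x,b)$ it predicts $1-b$ on $x$, unless it already knows $f(x)$. It stops at the first satisfied assignment, which is the only place where it can err. Given a tree of depth $k$, the learner thus finds the target with at most $k$ mistakes, and it makes none afterwards.

Conversely, take a learner with mistake bound $k$, extended arbitrarily to histories that no concept in $H$ produces. Suppose that we know its history up to its $j$-th mistake; for $j=0$, this history is empty. Continue the simulation as if every further prediction were confirmed, and let $(x_1,b_1),\ldots,(x_s,b_s)$ be the resulting instances and predictions. If $j=k$, these predictions are all correct, so we know the target. If $j<k$, ask an a-query that begins with $(x_1,1-b_1),\ldots,(x_s,1-b_s)$. An answer among these assignments gives us the history up to mistake $j+1$. Any other answer shows that all the predictions are correct. In total, we ask at most $k$ queries.
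\end{proof}

Clearly, $\sd$ does not increase when we pass to a subclass. It also satisfies the recursion behind the algorithm of~\cite{EH89}, which we state in the form used in~\cite{BKS25}.

\begin{lemma}
\label{lem:peel}
Let $H$ be non-empty and let $k\ge1$.
\begin{itemize}
\item[(a)] If $\sd(H)\le k$, then there is an assignment $a$ with $H_a\ne\emptyset$ and $\sd(H_a)\le k-1$.
\item[(b)] If $\sd(H_a)\le k-1$, then $\sd(H)\le k$ if and only if $\sd(H\setminus H_a)\le k$.
\end{itemize}
\end{lemma}
\begin{proof}
By adding redundant queries, we may take trees of depth exactly $k$. For (a), consider such a tree for $H$, and let $a$ be the first assignment in the list at its root with $H_a\neq\emptyset$. All concepts of $H_a$ give the answer $a$, so the subtree below this answer identifies $H_a$.

For the non-trivial direction of (b), take a tree for $H\setminus H_a$ and move $a$ to the front of the list at its root. This changes no answer on $H\setminus H_a$. Below the answer $a$, put a tree of depth at most $k-1$ for $H_a$.
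\end{proof}

\begin{proposition}
\label{prop:alg}
For $k\ge1$, one can decide whether $\sd(H)\le k$ in time $O((2N)^k)$ on a random access machine. Consequently, $\sd(H)$ can be computed in time $N^{O(\log N)}$. For every $\alpha\ge1$, a number between $\sd(H)$ and $\alpha\cdot\sd(H)$ can be computed in time $N^{O(1+(\log N)/\alpha)}$.
\end{proposition}
\begin{proof}
First remove repeated rows, in time $O(N)$. As long as there is an assignment $a$ with $H_a\neq\emptyset$ and $\sd(H_a)\le k-1$, delete $H_a$ from $H$. Accept if $H$ becomes empty. This is correct by Lemma~\ref{lem:peel}.

Let $t_k$ be the running time. For $k=1$, the condition on $a$ says that $|H_a|=1$. If we maintain all the numbers $|H_a|$, one deletion takes time $O(|H|+|X|)$. There are at most $\min\{|H|,2|X|\}$ deletions, so $t_1=O(N)$. For $k\ge2$, there are at most $|H|$ searches for an assignment, each with at most $2|X|$ recursive calls. Thus $t_k\le 2Nt_{k-1}+O(N^2)$, which gives $t_k=O((2N)^k)$.

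For the remaining claims, note that $\sd(H)=0$ exactly when $|H|\le1$. Otherwise, try all positive $k\le(\log|H|)/\alpha$ and output the least one that is accepted. If there is none, output $\lfloor\log|H|\rfloor$. This is correct by~\eqref{eq:halving}, and it is exact for $\alpha=1$.
\end{proof}

\paragraph{Teaching.}
A \emph{teaching set} for $f\in H$ is a set of instances on which no other concept of $H$ agrees with $f$. Let $\td(H)$ be the least size of a teaching set for any concept in $H$. The \emph{recursive teaching dimension} $\rtd(H)$ is the maximum of $\td(H')$ over the non-empty subclasses $H'\subseteq H$. It is known~\cite{DFSZ14} that
\begin{equation}
\label{eq:chain}
\td(H)\le\rtd(H)\le\sd(H).
\end{equation}
Indeed, repeated use of Lemma~\ref{lem:peel}(a) gives at most $\sd(H')\le\sd(H)$ assignments that exactly one concept of $H'$ satisfies simultaneously.

\paragraph{An example: Private instances.}
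The class of all functions on $d$ instances has self-directed mistake bound $d$. Now add, for each of its $2^d$ concepts, a \emph{private instance} on which this concept is $1$ and all others are $0$. The VC dimension and the Littlestone dimension remain $d$. However, a single a-query that begins with all private instances, each paired with the value $1$, identifies the target. So the self-directed mistake bound drops to $1$.

Our lower bounds use many blocks of private instances. Each block works as above for some targets and gives misleading answers for the others.

\section{Self-Directed Mistakes vs Set Cover}
\label{sec:cover}

A \emph{set system} consists of a finite non-empty set $U$ and a non-empty family $\cS$ of its subsets. Its \emph{cover number} $\tau$ is the least number of members of $\cS$ whose union is $U$, with $\tau=\infty$ if there is no cover. In this section, we realize the cover number as a mistake bound.

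\begin{theorem}
\label{thm:cover}
Given a set system $(U,\cS)$ with cover number $\tau$ and an integer $h\ge2$, one can construct a class $H$ such that
\[
\min\{\tau,h\}\le\td(H)\le\rtd(H)\le\sd(H)\le\tau.
\]
Both the size of the matrix and the running time are at most $|\cS|\cdot|U|^2\cdot2^{O(h)}\cdot\log^{O(1)}(2|\cS||U|)$.
\end{theorem}

From now on, $\mu$ denotes any one of the measures $\td$, $\rtd$ and $\sd$. For $h=k+1$, the theorem gives $\mu(H)\le k$ if and only if $\tau\le k$. In particular, deciding whether $\mu(H)\le k$ is W[2]-hard with parameter $k$, since this holds for Set Cover~\cite{DF99}.

We use ETH in the form that 3-SAT on $n$ variables has no algorithm with running time $2^{o(n)}$. SETH states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT has no algorithm with running time $O(2^{(1-\varepsilon)n})$; see~\cite{IP01,IPZ01}. The following corollary shows that the exact algorithms of Proposition~\ref{prop:alg} are optimal. For $\rtd$, part (a) is the result of~\cite{Man24}.

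\begin{corollary}
\label{cor:exact}
The following statements hold.
\begin{itemize}
\item[(a)] Under ETH, $\mu(H)$ cannot be computed in time $N^{o(\log N)}$.
\item[(b)] Under SETH, for every fixed $k\ge2$ and $\varepsilon>0$, one cannot decide whether $\mu(H)\le k$ in time $O(N^{k-\varepsilon})$.
\end{itemize}
\end{corollary}
\begin{proof}
We use the reduction of P\u{a}tra\c{s}cu and Williams~\cite{PW10}. Take a $q$-CNF formula on $n$ variables, for constant $q$, and split the variables into $k$ groups of size at most $\lceil n/k\rceil$. Let $U$ consist of the clauses and the groups. For every group and every truth assignment to it, form the set that contains this group and all clauses made true by the assignment. A cover needs a set for each group, so $\tau\le k$ if and only if the formula is satisfiable.

Theorem~\ref{thm:cover} with $h=k+1$ gives a class with $\mu(H)\le k$ if and only if the formula is satisfiable. Its size, and the time needed to construct it, are at most $2^{n/k+O(k)}n^{O(1)}$. For (a), take $q=3$ and $k=\lceil\sqrt n\rceil$. Then $N=2^{O(\sqrt n)}$, and so $N^{o(\log N)}=2^{o(n)}$. For (b), we may assume that $\varepsilon\le1$. We then solve $q$-SAT, for every $q$, in time $2^{(1-\varepsilon/k)n}n^{O(1)}$.
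\end{proof}

The proof of the theorem uses two classical constructions. A set $W\subseteq\{0,1\}^D$ is \emph{$h$-universal} if, for any choice of at most $h$ coordinates and any bits prescribed there, some vector in $W$ has these bits.

\begin{fact}[Naor, Schulman and Srinivasan~\cite{NSS95}]
\label{fact:universal}
For $D\ge2$ and $h\ge1$, an $h$-universal subset of $\{0,1\}^D$ of size at most $2^{O(h)}\log D$ can be constructed in time $2^{O(h)}D\log D$.
\end{fact}

For a prime $p\equiv3\pmod4$ and $v,v'\in\mathbb{F}_p$, write $v'\to v$ if $v'-v$ is a non-zero square. Since $-1$ is not a square, we never have both $v'\to v$ and $v\to v'$.

\begin{fact}[Graham and Spencer~\cite{GS71}]
\label{fact:paley}
If $p>h^22^{2h-2}$, then for any set of at most $h$ elements of $\mathbb{F}_p$ there is a $v'\in\mathbb{F}_p$ such that $v'\to v$ for all $v$ in this set.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
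Each concept will be attached to an element of $U$, and each $S\in\cS$ will provide a block of instances. On concepts attached to elements of $S$, the block consists of private instances. On the other concepts, it can take any values at any $h$ positions. The relation $\to$ will ensure that two concepts never both have a $1$ on an instance of the other.

\medskip
\emph{Construction.} Let $p$ be the least prime with $p\equiv3\pmod4$ and $p>h^22^{2h-2}$. By the prime number theorem for arithmetic progressions, $p=2^{O(h)}$. Put $n=|\cS||U|$ and $D=\lceil2^{Bh}n\log(2n)\rceil$, where $B$ is a sufficiently large absolute constant. Take an $h$-universal set $W\subseteq\{0,1\}^D$ from Fact~\ref{fact:universal}, and define
\[
C=U\times\mathbb{F}_p\times W,\qquad X=\cS\times C.
\]
We have $|X|\le n\cdot2^{O(h)}\log D$ and $\log D=O(Bh\log(2n))$, with implied constants independent of $B$. Hence $|X|\le D$ when $B$ is large. We may therefore identify the instances with distinct coordinates of $\{0,1\}^D$, and write $w(S,c)$ for the bit of $w\in W$ at the instance $(S,c)$.

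For each triple $c'=(u',v',w')\in C$, define a concept $f_{c'}$ as follows. On an instance $(S,c)$ with $c=(u,v,w)$, let
\begin{equation}
\label{eq:concept}
f_{c'}(S,c)=
\begin{cases}
\ind\{c'=c\} & \text{if } u'\in S,\\
w'(S,c)\cdot\ind\{v'\to v\} & \text{if } u'\notin S.
\end{cases}
\end{equation}
Set $H=\{f_{c'}:c'\in C\}$. The matrix has $|\cS||C|^2$ entries, and $|C|\le|U|\cdot2^{O(h)}\log(2n)$. This gives the stated bounds on size and time. By~\eqref{eq:chain}, it remains to prove the two outer inequalities.

\medskip
\emph{The inequality $\sd(H)\le\tau$.} Assume that $\tau$ is finite, and let $S_1,\ldots,S_\tau$ be a cover. For $i=1,\ldots,\tau$, ask an a-query that begins with all the assignments $((S_i,c),1)$, for $c\in C$. By Proposition~\ref{prop:queries}, it suffices to show that distinct triples give distinct sequences of answers.

Suppose that distinct triples $c=(u,v,w)$ and $c'=(u',v',w')$ give the same answers. Choose $i$ with $u\in S_i$. By the first case of~\eqref{eq:concept}, the answer to the $i$-th query on $f_c$ is $((S_i,c),1)$. This is also the answer on $f_{c'}$, so $f_{c'}(S_i,c)=1$. As $c'\ne c$, this value must come from the second case of~\eqref{eq:concept}. Therefore $v'\to v$. Exchanging the roles of $c$ and $c'$, we also get $v\to v'$, a contradiction.

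\medskip
\emph{The inequality $\td(H)\ge\min\{\tau,h\}$.} If $\tau=1$, the previous argument shows that $|H|=|C|\ge2$, so every teaching set is non-empty. Assume now that $\tau\ge2$. Take any $f\in H$ and any $T\subseteq X$ with $|T|<\min\{\tau,h\}$. We show that $T$ is not a teaching set for $f$. Since supersets of teaching sets are teaching sets, we may assume that $T$ is non-empty.

Choose a set $S_0$ that occurs as the first component of an instance in $T$. As $|C|>h$, there is an instance $x_0=(S_0,c_0)$ outside $T$. Let $T'=T\cup\{x_0\}$. Then $|T'|\le h$, and fewer than $\tau$ sets occur as first components in $T'$. We can thus choose:
\begin{itemize}
\item an element $u'\in U$ that belongs to none of these sets;
\item an element $v'\in\mathbb{F}_p$ with $v'\to v$ for every instance $(S,(u,v,w))\in T'$, by Fact~\ref{fact:paley};
\item a vector $w'\in W$ that agrees with $f$ on $T$ and differs from $f$ at $x_0$, by universality.
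\end{itemize}
For $c'=(u',v',w')$, the second case of~\eqref{eq:concept} gives $f_{c'}(x)=w'(x)$ for all $x\in T'$. Hence $f_{c'}$ is different from $f$ and agrees with it on $T$.
\end{proof}

\section{Approximating the Mistake Bound}
\label{sec:approx}

By a \emph{ratio} we mean a non-decreasing function $\alpha$ from positive integers to positive integers such that $\alpha(N)$ is computable in time $N^{O(1)}$. An algorithm \emph{$\alpha$-approximates} $\mu$ if it always outputs a number between $\mu(H)$ and $\alpha(N)\mu(H)$. Our first result shows that the trade-off in Proposition~\ref{prop:alg} is almost optimal.

\begin{theorem}
\label{thm:tradeoff}
Let $\alpha$ be a ratio with $\alpha(N)=o(\log N/(\log\log N)^2)$. Under ETH, no algorithm $\alpha$-approximates $\mu$ in time
\[
N^{o\left(\frac{\log N}{\alpha(N)\,(\log\log N)^2}\right)}.
\]
\end{theorem}

For polynomial time, we can exclude slightly larger ratios. Here we assume only that Clique is not fixed-parameter tractable. That is, for no function $F$ is there an algorithm that decides in time $F(k)n^{O(1)}$ whether an $n$-vertex graph has a $k$-clique.

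\begin{theorem}
\label{thm:poly}
Let $\alpha$ be a ratio with $\alpha(N)=o(\log N/\log\log N)$. Unless Clique is fixed-parameter tractable, no polynomial-time algorithm $\alpha$-approximates $\mu$.
\end{theorem}

A deterministic learner can be simulated on every row of the matrix, which gives its worst-case number of mistakes. We therefore obtain the following consequence. By~\eqref{eq:halving}, it fails for the ratio $\lceil\log N\rceil$.

\begin{corollary}
Let $\alpha$ be a ratio with $\alpha(N)=o(\log N/\log\log N)$. Unless Clique is fixed-parameter tractable, there is no deterministic self-directed learner that, given the matrix of any class $H$, runs in polynomial time and makes at most $\alpha(N)\cdot\sd(H)$ mistakes on every target.
\end{corollary}

\subsection{A gap for small covers}

Both theorems start from the following kind of constraint problem.

\begin{definition}
A \emph{$(K,\Delta,r)$-system} consists of a graph with $K$ nodes and maximum degree at most $\Delta$, together with, for every node $z$, a set $Y_z$ of at most $r$ Boolean variables and a set $A_z$ of truth assignments to $Y_z$. The system is \emph{solvable} if one can choose $\pi_z\in A_z$ for all $z$ so that, for every edge $\{z,z'\}$, the assignments $\pi_z$ and $\pi_{z'}$ agree on $Y_z\cap Y_{z'}$.
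\end{definition}

\begin{lemma}
\label{lem:gap}
Let $K,\Delta,r\ge1$ and $h\ge2$. Given a $(K,\Delta,r)$-system, one can construct a class $H$ such that $\mu(H)\le K$ if the system is solvable, and $\mu(H)\ge h$ otherwise. The matrix has size
\[
N\le2^r\cdot(K\Delta rh)^{O(\Delta h)},
\]
and the running time is polynomial in this bound.
\end{lemma}
\begin{proof}
We construct a set system and apply Theorem~\ref{thm:cover}. Call a pair $(z,\pi)$ with $\pi\in A_z$ a \emph{candidate}. Fix an order on the variables. For an edge $e=\{z,z'\}$, let $\pi[e]\in\{0,\ldots,2^r-1\}$ be the integer whose binary digits are the values of $\pi$ on $Y_z\cap Y_{z'}$.

Let $Q$ be the set of the first $(\Delta h)^2r$ primes. Each of them is at most $(\Delta rh)^{O(1)}$. For $q\in Q$, a \emph{$q$-pattern} consists of a node $z$ and one residue modulo $q$ for each edge at $z$. There are at most $Kq^\Delta$ such patterns. The \emph{$q$-fingerprint} of a candidate $(z,\pi)$ is the pattern at $z$ with the residues $\pi[e]\bmod q$. A set $\Lambda$ of $q$-patterns is \emph{complete} if one can select from it a pattern at every node so that the two ends of each edge give that edge the same residue.

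Define
\[
U=\{(q,\Lambda): q\in Q,\ \Lambda\text{ is a set of at most $h$ $q$-patterns that is not complete}\}.
\]
This set is non-empty, since we can take $\Lambda=\emptyset$. Its size is at most $(K\Delta rh)^{O(\Delta h)}$, and completeness can be tested by going through the at most $2^h$ subsets of $\Lambda$. For each candidate $(z,\pi)$, let
\[
S_{z,\pi}=\{(q,\Lambda)\in U:\text{the $q$-fingerprint of $(z,\pi)$ is not in }\Lambda\}.
\]
Let $\cS$ consist of these sets and the empty set, so that $|\cS|\le K2^r+1$.

Suppose that $(\pi_z)_z$ is a solution. If $(q,\Lambda)\in U$ belonged to none of the $K$ sets $S_{z,\pi_z}$, then $\Lambda$ would contain the fingerprints of all the candidates $(z,\pi_z)$. It would then be complete, contrary to the definition of $U$. Thus $\tau\le K$.

Suppose now that the system is not solvable, and take any collection of at most $h$ candidates. They give rise to at most $\Delta h$ integers $\pi[e]$. A non-zero difference of two such integers has fewer than $r$ prime divisors. Hence some $q\in Q$ divides none of the non-zero differences. Let $\Lambda$ be the set of $q$-fingerprints of our candidates. By the choice of $q$, equal residues come from equal integers. So if $\Lambda$ were complete, the candidates behind the selected patterns would form a solution. It follows that $(q,\Lambda)\in U$. This element lies in none of the sets of our candidates, and therefore $\tau>h$.

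Theorem~\ref{thm:cover}, applied to $(U,\cS)$ and $h$, gives the required class.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

Call a CNF formula \emph{sparse} if each clause has at most three literals and each variable occurs at most three times. Under ETH, satisfiability of sparse formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. This follows from the Sparsification Lemma~\cite{IPZ01}, by replacing the occurrences of each variable with copies that are joined in a cycle of implications.

\begin{lemma}
\label{lem:route}
Let $\varphi$ be a sparse formula with $m$ clauses, and let $k$ be a power of two with $2\le k\le m$. In time $2^{O(m/k)}m^{O(1)}$, one can construct a $(K,4,r)$-system with $K=k(2\log k+1)$ and $r\le12m/k$ that is solvable if and only if $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
We use the Bene\v{s} network with $k$ inputs and $k$ outputs. It has $k(2\log k+1)$ nodes and maximum degree at most $4$. Any matching between its inputs and outputs can be realized by node-disjoint paths, which can be found in polynomial time~\cite[Section~3.2]{Lei92}.

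Distribute the $m$ clauses evenly among the inputs, and the at most $3m$ variables evenly among the outputs. Form a bipartite multigraph with one edge for each occurrence of a variable in a clause, joining the input of the clause to the output of the variable. Its maximum degree is at most $r=3\lceil3m/k\rceil\le12m/k$. By K\H{o}nig's edge-coloring theorem, we can split its edges into $r$ matchings in polynomial time. Route each matching through the network. Every occurrence now has a path, and every node lies on at most $r$ paths.

Let $Y_z$ be the set of variables that have a path through $z$. If $z$ is an input, let $A_z$ consist of the truth assignments to $Y_z$ that satisfy all clauses placed at $z$. Otherwise, let $A_z$ contain all truth assignments to $Y_z$.

The restrictions of a satisfying assignment of $\varphi$ form a solution. Conversely, given a solution, assign to each variable its value at the output where it is placed. Agreement along the paths shows that it has the same value at the input of every clause in which it occurs. Hence all clauses are satisfied.
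\end{proof}

We now choose the parameters. For integers $L\ge3$, put
\[
g(L)=\frac{L^2}{\alpha(2^L)\log^2L}.
\]
Suppose that an algorithm as in the theorem exists. On matrices with $2^L$ entries, it runs in time $2^{o(g(L))}$. Our assumption on $\alpha$ says that $g(L)/L\to\infty$. Since $\alpha$ is non-decreasing, we also have $g(L)\le4g(L-1)$ for $L\ge4$.

Let $B$ be a large constant, and let $\varphi$ be a sparse formula with $m$ clauses, where $m$ is sufficiently large. Take the least $L$ with $g(L)\ge Bm$. Then
\[
Bm\le g(L)\le4Bm,\qquad L=o(m),\qquad m\le L^2.
\]
Let $k$ be the power of two with $48m/L\le k<96m/L$. It satisfies $2\le k\le m$. Lemma~\ref{lem:route} gives a $(K,4,r)$-system with
\[
r\le L/4,\qquad K=O\!\left(\frac{m\log L}{L}\right).
\]
Set $h=\alpha(2^L)K+1$. From $m\le g(L)/B$, we obtain $h=O(L/(B\log L))$, with an implied constant independent of $B$. In particular, $K$, $r$ and $h$ are all $O(L)$. The class $H$ given by Lemma~\ref{lem:gap} therefore has a matrix of size at most
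\[
2^{r+O(h\log L)}\le2^{L/4+O(L/B)}\le2^{L/2},
\]
provided that $B$ is large enough. By repeating rows and columns, we make the size exactly $2^L$.

Run the approximation algorithm on this matrix. If $\varphi$ is satisfiable, its output is at most $\alpha(2^L)K<h$. Otherwise, its output is at least $h$. We have decided satisfiability in time $2^{O(L)}+2^{o(g(L))}=2^{o(m)}$, contradicting ETH. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Let $G$ be a graph on $n$ vertices and let $k\ge3$. For each $i\in\{1,\ldots,k\}$, introduce $\lceil\log n\rceil$ variables that encode the $i$-th vertex of a clique. Build a system whose nodes are the two-element subsets of $\{1,\ldots,k\}$, with two nodes adjacent if they intersect. The node $\{i,j\}$ holds the variables for $i$ and $j$, and it allows those truth assignments that encode two adjacent vertices of $G$. This is a $(K,\Delta,r)$-system with
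\[
K=\binom k2,\qquad\Delta=2k,\qquad r=2\lceil\log n\rceil,
\]
and it is solvable if and only if $G$ has a $k$-clique.

Put $h=\lfloor\log n/(k\log\log n)\rfloor$; graphs of bounded size are handled directly. If $K<h$, then $K\Delta rh\le(\log n)^{O(1)}$. In this case, Lemma~\ref{lem:gap} runs in polynomial time and gives a matrix of size
\[
N\le2^r(\log n)^{O(kh)}\le n^B,
\]
where the integer $B$ does not depend on $k$ or $n$.

Now suppose that $\mu$ has a polynomial-time $\alpha$-approximation. Check whether $\alpha(n^B)K<h$. If so, construct the class and run the approximation algorithm. Its output is smaller than $h$ if and only if $G$ has a $k$-clique. For each $k$, the check fails for only finitely many $n$, because $\alpha(n^B)=o(\log n/\log\log n)$. When it fails, exhaustive search thus takes time bounded by a function of $k$. Hence Clique is fixed-parameter tractable. \qed

\section{Best-Order Learning}
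\label{sec:best}

Proposition~\ref{prop:alg} relies on the learner's ability to use different orders on different subclasses. A best-order learner has to serve all subclasses with one order. We show that this makes its mistake bound NP-hard to compute, with the largest gap that~\eqref{eq:halving} permits, up to a constant factor.

\begin{theorem}
\label{thm:best}
There is a constant $\gamma>0$ such that it is NP-hard to distinguish classes with $\bo(H)\le3$ from classes with $\bo(H)>\max\{3,\gamma\log N\}$. This holds even for classes with $\sd(H)\le2$.
\end{theorem}

For a given order, the optimal number of mistakes is the rank of the binary tree that splits $H$ along the instances in that order~\cite{BKM97}. It can be computed in polynomial time, so we obtain the following.

\begin{corollary}
Deciding whether $\bo(H)\le3$ is NP-complete.
\end{corollary}

We reduce from \emph{Label Cover}. An instance consists of a bipartite graph with vertex set $V$ and edge set $E$, an alphabet $\Sigma$, and a map $\pi_e\colon\Sigma\to\Sigma$ for each edge $e$. A labeling $\ell\colon V\to\Sigma$ satisfies $e=(v,v')$ if $\pi_e(\ell(v))=\ell(v')$. The \emph{value} of the instance is the largest fraction of edges that a labeling satisfies.

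\begin{fact}[Dinur and Steurer~\cite{DS14}]
\label{fact:lc}
For every constant $\beta>0$, given a Label Cover instance of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-\beta}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Take an instance from Fact~\ref{fact:lc} with $\beta=3$ and $n\ge16$. Put $t=\lfloor\log n\rfloor$, and let $W\subseteq\{0,1\}^\Sigma$ be a $2t$-universal set of size $n^{O(1)}$.

We begin with the usual passage from Label Cover to covering problems~\cite{LY94,NSS95}. Call the elements of $V\times\Sigma$ \emph{items}. For each edge $e=(v,v')$ and each $z\in W$, define the \emph{test}
\[
T_{e,z}=\{(v,\sigma):z(\pi_e(\sigma))=1\}\cup\{(v',\sigma):z(\sigma)=0\}.
\]
For every $\sigma$, this test contains one of $(v,\sigma)$ and $(v',\pi_e(\sigma))$. So all tests are non-empty. Moreover, if $\ell$ satisfies all edges, then the set $I_\ell=\{(v,\ell(v)):v\in V\}$ meets every test.

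On the other hand, we claim that if the value is at most $(\log n)^{-3}$, then any set $I$ of items that meets every test has more than $t$ items at some vertex. Suppose instead that all the lists $I_v=\{\sigma:(v,\sigma)\in I\}$ have size at most $t$. For every edge $e=(v,v')$, the sets $\pi_e(I_v)$ and $I_{v'}$ must intersect. Otherwise, some $z\in W$ is $0$ on the former and $1$ on the latter, and $I$ misses $T_{e,z}$. Choosing an independent uniform label from each non-empty list then satisfies every edge with probability at least $t^{-2}>(\log n)^{-3}$, a contradiction.

\medskip
\emph{Construction.} Let $C$ be the set of triples $(T,v,w)$, where $T$ is a test, $v\in V$ and $w\in W$. There is a concept $f_c$ for each $c\in C$, and there are two kinds of instances.
\begin{itemize}
\item For each pair $(T,v)$ there is a \emph{header}. A concept $f_c$ is $1$ on this header exactly when the first two components of $c$ are $T$ and $v$.
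\item For each item $i$ there is a \emph{block} of instances $(i,c')$, with $c'\in C$. For $c=(T,v,w)$, we set
\[
f_c(i,c')=
\begin{cases}
\ind\{c=c'\} & \text{if } i\in T,\\
w(\sigma) & \text{if } i\notin T\text{ and } i=(v,\sigma)\text{ for some }\sigma,\\
0 & \text{otherwise.}
\end{cases}
\]
\end{itemize}
The resulting class $H$ is constructed in polynomial time, so $N\le n^{O(1)}$. One a-query over the headers reveals $T$ and $v$. A second one, over the block of any item in $T$, reveals the target. Hence $\sd(H)\le2$.

\medskip
\emph{Value $1$.} Let $\ell$ satisfy all edges. Put the headers first, then the blocks of the items in $I_\ell$, one after another, and then all other instances. The learner predicts $0$ on the headers, and it learns $T$ and $v$ with one mistake.

The target is constant on the block of any item $i\in I_\ell\setminus T$, and this constant is $0$ unless $i=(v,\ell(v))$. So all these blocks together cost at most one mistake. Since $I_\ell$ meets $T$, the learner reaches the block of an item in $T$ before it leaves the blocks of $I_\ell$. There it predicts $0$ until it errs, which reveals the target. Thus $\bo(H)\le3$.

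\medskip
\emph{Value at most $(\log n)^{-3}$.} Fix any order of the instances; the blocks may be interleaved. Sort the items by the first appearance of an instance from their blocks. Let $I$ be the shortest prefix of this sequence that meets every test, and let $i^*$ be its last item. By minimality, some test $T$ is disjoint from $I\setminus\{i^*\}$. By our claim, $I\setminus\{i^*\}$ has at least $t$ items at some vertex $v$.

Consider only the targets $f_{(T,v,w)}$ with $w\in W$. Before the first instance from the block of $i^*$, no block of an item in $T$ has been touched. On our targets, every instance up to that point is therefore either constant or equal to $w(\sigma)$, the latter when it lies in the block of $(v,\sigma)$. At least $t$ distinct coordinates $\sigma$ occur in this way.

Let an adversary contradict the learner at the first appearance of each of the first $t$ coordinates, and answer consistently in between. By universality, some $w\in W$ agrees with all these answers. On the corresponding target, the learner makes at least $t$ mistakes. Since $t\ge4$ and $t=\Omega(\log N)$, the theorem follows.
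\end{proof}

\section{Final Remarks}
\label{sec:final}

Under standard hypotheses, the running time needed to compute the self-directed mistake bound is now known, both in general and for each fixed number of mistakes. For approximation, two small gaps remain. We do not know whether a ratio of order $\log N/\log\log N$ is achievable in polynomial time, or whether the factor $(\log\log N)^2$ in Theorem~\ref{thm:tradeoff} can be removed. Neither gap comes from Theorem~\ref{thm:cover}. One factor $\log\log N$ is the length of a fingerprint in Lemma~\ref{lem:gap}, and the other is the depth of the network in Lemma~\ref{lem:route}. Any stronger lower bound for covers of logarithmic size would transfer directly.

Our mistake bounds concern deterministic learners. For a randomized learner facing a target that is fixed in advance, it may be enough to cover most of the elements of the set system. Determining the complexity of the optimal expected number of mistakes seems to require a different analysis.

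\end{document}
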